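# Agnostic Learning of Auctions and Index Policies from Single-Agent Oracles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to learn a revenue-maximizing auction when each bidder has observable features and no model links features to values. The benchmark contains every truthful auction that prices bidders with rules from a class of pseudo-dimension $d$, where the choice of rule may depend arbitrarily on the other bidders. Earlier guarantees either need the features to be absent or one-dimensional, or need optimization over a restricted family of multi-bidder auctions. We show that the problem reduces to pricing a single bidder. Consider $n$ independent bidders, a downward-closed constraint with at most $k$ winners, and $O(m)$ samples per bidder. Polynomially many calls to pricing and winner-determination oracles yield a deterministic truthful auction with regret $O(\sqrt{dnk\log(en/k)/m})$, which is optimal up to the logarithm. Without features, we show that the plain empirical Myerson auction attains the optimal sample complexity $\Theta(nk/\epsilon^2)$, closing the logarithmic gaps in earlier bounds. The same method reduces agnostic learning of index policies for discounted bandits to optimal stopping of a single arm.

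## 1 Introduction

The classical way to design an auction is to treat each bidder separately. The seller converts each bid into a virtual value, using only that bidder's distribution, and serves the feasible set with the largest total (Myerson, 1981). In practice, the seller also sees features of each bidder, and the relevant distribution is that of the value given the features. For rich features this cannot be estimated without strong assumptions.

With one bidder there is a standard remedy: choose a class of pricing rules and fit the best one to the data (Mohri and Muñoz Medina, 2014). This article asks whether that ability is enough to learn an auction for many bidders, and how much data is needed.

Formally, bidder $i\in[n]$ has a type $z_i=(x_i,v_i)\in\mathcal X\times[0,1]$, drawn independently from an unknown distribution $P_i$. The seller observes the features $x_i$, and the value $v_i$ is private. The winners must form a set in a downward-closed family $\mathcal S$ whose sets have size at most $k$, where $1\le k\le n$. An auction is *truthful* if bidding one's value is a dominant strategy and never gives negative utility.

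A *pricing rule* is a function $\pi:\mathcal X\to[0,\infty]$. Its sale indicator and revenue are
$$a_\pi(z)=\mathbb 1\{v\ge\pi(x)\},\qquad r_\pi(z)=\pi(x)a_\pi(z),$$
with $\infty\cdot0=0$. Fix a class $\Pi$ that contains the rule $\pi\equiv\infty$. We assume that its pseudo-dimension, the VC dimension of the sets $\{(x,c):\pi(x)\le c\}$, is at most $d$, where $d\ge1$.

A *lottery* $Q$ is a distribution over rules, and $a_Q,r_Q$ are the corresponding averages of $a_\pi,r_\pi$. A tuple $\mathbf Q=(Q_1,\dots,Q_n)$ is *feasible* if some random set $S\in\mathcal S$ satisfies $\mathbb P(i\in S\mid z_i)=a_{Q_i}(z_i)$ for all $i$. Our benchmark is
$$\mathrm{OPT}(\Pi)=\sup\Big\{\sum_i \mathbb E[r_{Q_i}(z_i)]:\ \mathbf Q\text{ is a feasible tuple of lotteries on }\Pi\Big\}.\tag{1.1}$$
The *regret* of a truthful auction with expected revenue $\mathrm{Rev}$ is $\mathrm{OPT}(\Pi)-\mathrm{Rev}$.

The benchmark covers every auction that offers bidder $i$ a price $\pi(x_i)$, with $\pi\in\Pi$ chosen as any function of the other types $z_{-i}$. To see this, take $Q_i$ to be the law of that choice. For instance, affine rules truncated at zero cover auctions that rank bidders by $v_i-\langle\beta_i,x_i\rangle$. Uniform convergence fails over these auctions, since the price offered to one bidder can use another bidder's features to memorize the sample.

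Previous work on learning auctions falls into two groups. The first competes with Myerson's auction itself (Elkind, 2007; Cole and Roughgarden, 2014). Without features, Guo et al. (2019) showed that the sample complexity for matroid constraints is $nk/\epsilon^2$ up to logarithmic factors. Guo et al. (2021) analyzed the product of the empirical distributions, and Chen et al. (2023) went beyond matroids, again with logarithmic gaps. Devanur et al. (2016) introduced side information in the form of a scalar signal that orders the value distributions stochastically.

The second group fixes a family of multi-bidder auctions of bounded complexity and optimizes over it (Morgenstern and Roughgarden, 2015; Dudík et al., 2017; Balcan et al., 2018). This approach allows correlated bidders, but the optimization couples all of them, and it does not apply to (1.1).

Reductions from many bidders to one are known when the distributions are given. They either take time polynomial in the number of types (Alaei et al., 2012) or lose a constant fraction of the revenue (Chawla et al., 2010). To our knowledge, both the sample complexity of (1.1) and the existence of a lossless reduction to single-bidder learning have been open.

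Section 2 gives a lower bound of order $\sqrt{dnk/m}$. Section 3 replaces (1.1) by an objective that can be estimated uniformly. Section 4 gives the algorithms, which match the lower bound up to a constant without features and up to $\sqrt{\log(en/k)}$ in general. Section 5 extends the result to bandits. Proofs not given in the text are in the appendix.

**Notation.** We observe $2m$ independent types from each $P_i$. The empirical distributions of the two halves are $\hat P_i$ and $\tilde P_i$. We write $Pf$ for the mean of $f$ under $P$, use $C$ for universal constants, and assume that all suprema are measurable. Put $b_\pi=a_\pi-r_\pi$ and $b_Q=a_Q-r_Q$. The upper bound for general $\Pi$ uses prices only through the following property:

> **(M)** For each $z$, both $a_\pi(z)\in\{0,1\}$ and $b_\pi(z)\in[0,a_\pi(z)]$ are nonincreasing functions of the number $\pi(x)$.

## 2 A lower bound on the regret

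We first determine what rate is possible. The next result adapts the featureless lower bound of Guo et al. (2019), which corresponds to $d=1$.

**Proposition 1.** *Let $\mathcal X=[d]$, let $\Pi$ contain all rules, and let $\mathcal S$ contain all sets of size at most $k$. For any learner that outputs a truthful auction, there are distributions on which its expected regret is at least $\frac1{128}\min\{k,\sqrt{dnk/m}\}$.*

An error of $\sqrt{d/m}$ for each bidder would sum to $n\sqrt{d/m}$, which exceeds this bound when $k\ll n$. We will therefore need error bounds that shrink with a bidder's probability of winning.

## 3 Reduction of auction design to lotteries over pricing rules

For weight functions $w_i$ that map types to $[0,1]$, let
$$W_P(w)=\mathbb E\max_{S\in\mathcal S}\sum_{i\in S}w_i(z_i),$$
where the $z_i\sim P_i$ are independent. Define
$$V_P(\mathbf Q)=\sup_w\Big\{\sum_iP_i[w_ia_{Q_i}]-W_P(w)\Big\},\qquad J_P(\mathbf Q)=\sum_iP_ir_{Q_i}-V_P(\mathbf Q).$$
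The quantity $V_P$ measures the violation of the standard linear constraints on winning probabilities (Border, 1991; Cai et al., 2012). If $\mathbf Q$ is feasible with random set $S$, then $\sum_iP_i[w_ia_{Q_i}]=\mathbb E\sum_{i\in S}w_i(z_i)\le W_P(w)$. Hence
$$V_P(\mathbf Q)=0\quad\text{and}\quad\sum_iP_ia_{Q_i}\le k\qquad\text{for feasible }\mathbf Q.\tag{3.1}$$

We will maximize an empirical version of $J_P$. The weights range over all functions, so one might expect $V_P$ to be impossible to estimate. However, optimizing over a bidder's weights leaves only a convex Lipschitz function of $a_{Q_i}$. The next lemma makes this precise. It is a quantitative relative of the convex-order description of feasibility due to Hart and Reny (2015).

**Lemma 1.** *For every $\mathbf Q$,*
$$|V_P(\mathbf Q)-V_{\hat P}(\mathbf Q)|\le\sum_i\sup_{c\in[0,1]}\big|(P_i-\hat P_i)(a_{Q_i}-c)_+\big|.$$

*Proof.* Replace $P_i$ by $\hat P_i$ for one bidder at a time. At step $i$, fix the other weight functions. Let $h(u)$ be the expected maximum weight when bidder $i$ has the constant weight $u$. This function does not depend on the distribution of $z_i$.

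The terms involving bidder $i$ are $P_i[w_ia_{Q_i}-h(w_i)]$. Maximizing pointwise over $w_i$ gives $P_i\psi(a_{Q_i})$, where $\psi(y)=\max_{u\in[0,1]}\{uy-h(u)\}$. The same holds for $\hat P_i$, with the same $\psi$.

The function $\psi$ is convex with slopes in $[0,1]$. On $[0,1]$ it therefore equals $\psi(0)+\int(y-c)_+\,\nu(dc)$ for a measure $\nu$ of mass at most one. So $|(P_i-\hat P_i)\psi(a_{Q_i})|$ is at most the $i$th term of the claimed bound. This holds for every choice of the other weights, and hence for their supremum. ∎

The relevant error for bidder $i$ is thus
$$\Xi_i=\sup_{Q}\ \sup_{f}\ \big\{|P_if-\hat P_if|-\lambda P_ia_Q\big\},$$
where $Q$ ranges over lotteries on $\Pi$, and $f$ is either $b_Q$ or $(a_Q-c)_+$ for some $c\in[0,1]$. The parameter $\lambda>0$ acts as a charge per sale. Since $r_Q=a_Q-b_Q$, Lemma 1 gives
$$|J_P(\mathbf Q)-J_{\hat P}(\mathbf Q)|\le3\sum_i\big(\lambda P_ia_{Q_i}+\Xi_i\big)\tag{3.2}$$
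for all tuples of lotteries on $\Pi$.

**Lemma 2.** *Let $D=d\log(en/k)$, and suppose that $\lambda=\sqrt{Dn/(km)}\le1/2$. Then $\mathbb E\,\Xi_i\le C\lambda k/n$.*

It remains to turn good lotteries into an auction. The rules in a lottery may cross, with one cheaper at some features and dearer at others, so they do not rank the types. Sorting repairs this, as it does for crossing classifiers and quantile curves (Langford and Zadrozny, 2005; Chernozhukov et al., 2010).

**Lemma 3.** *Given rules $\pi^1,\dots,\pi^L$, let $\sigma_l(x)$ be the $l$th smallest of $\pi^1(x),\dots,\pi^L(x)$. The uniform lotteries on the two lists have the same functions $a_Q$ and $r_Q$.*

*Proof.* At each $x$, one list of prices is a permutation of the other. ∎

The sorted rules need not belong to $\Pi$, and they may be far more complex. This does no harm, because they are totally ordered and will be evaluated on fresh data.

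## 4 Sample-efficient methods for learning auctions

We use two subroutines.

- The *pricing oracle* takes types $z_1,\dots,z_m$ and costs $c_1,\dots,c_m\ge0$. It returns a rule $\pi\in\Pi$ maximizing the profit $\sum_j\big(r_\pi(z_j)-c_ja_\pi(z_j)\big)$.
- The *winner oracle* takes nonnegative weights and returns a set in $\mathcal S$ of maximum weight. It breaks ties by a fixed order on $\mathcal S$ in which smaller sets come first.

### 4.1 Warm-up: totally ordered rules

A *chain* is a set of rules that is totally ordered pointwise and contains $\infty$. Suppose that each bidder $i$ has a chain $\mathcal C_i$, chosen independently of $\tilde P_i$.

We say that members $\sigma_{i,1}\le\dots\le\sigma_{i,L+1}=\infty$ *represent* $\mathcal C_i$ if every $\pi\in\mathcal C_i$ sells to the same points of $\tilde P_i$ as some $\sigma_{i,l}$ and has no greater empirical revenue. A finite chain represents itself. The chain of constant prices is represented by the observed values together with $\infty$. We abbreviate the sale indicator and revenue of $\sigma_{i,l}$ by $a_{i,l}$ and $r_{i,l}$.

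> **Algorithm 1: Ironing.**
> 1. For each bidder $i$ and cost $\theta\in[0,1]$, let $l_i(\theta)$ be the largest $l\in[L+1]$ maximizing $\tilde P_i[r_{i,l}-\theta a_{i,l}]$.
> 2. Set $\phi_i(z)=\int_0^1a_{i,l_i(\theta)}(z)\,d\theta$.
> 3. Given reported types, serve the set returned by the winner oracle on the weights $\phi_i(z_i)$. Charge each winner the smallest bid with which she would still win.

This is Myerson's ironing applied to an empirical revenue curve (Bulow and Roberts, 1989; Roughgarden and Schrijvers, 2016). Step 1 amounts to computing the upper envelope of $L+1$ lines. For constant prices, the result is the usual empirical Myerson auction.

Our analysis never compares $\phi_i$ with the true virtual values. Instead we use it as an approximate dual certificate, in the sense of Cai et al. (2016). Define
$$\Delta_i=\sup_{\pi\in\mathcal C_i}\ \max_{f\in\{a_\pi,b_\pi\}}\big\{|P_if-\tilde P_if|-\lambda P_ia_\pi\big\}.$$

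**Lemma 4.** *Algorithm 1 gives a deterministic truthful auction. For every tuple $\mathbf Q$ of lotteries on $\mathcal C_1,\dots,\mathcal C_n$, feasible or not,*
$$\mathrm{Rev}\ge J_P(\mathbf Q)-3\lambda\sum_iP_ia_{Q_i}-3\lambda k-6\sum_i\Delta_i.$$

**Lemma 5.** *For $0<\lambda\le1/2$, we have $\mathbb E\exp(\lambda m\Delta_i/32)\le4$. In particular, $\mathbb E\Delta_i\le45/(\lambda m)$.*

These lemmas already settle the problem without features. Let $\Pi$ consist of all constant prices. By Myerson's characterization, a Bayesian incentive compatible and individually rational mechanism earns no more than the corresponding feasible lotteries over thresholds. A strict threshold is a limit of slightly higher prices, which remain feasible because $\mathcal S$ is downward closed. So $\mathrm{OPT}(\Pi)$ is the unrestricted optimal revenue.

**Theorem 1.** *Suppose that there are no features. With probability at least $1-\delta$, the empirical Myerson auction built from $m$ samples per bidder has regret at most*
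$$C\sqrt{\frac{k\,(n+\log(1/\delta))}{m}}.$$

*Proof.* Take $\lambda=\sqrt{(n+\log(1/\delta))/(km)}$. Regret never exceeds $k$, so we may assume that $\lambda\le1/2$. By Lemma 4 and (3.1), the regret is at most $6\lambda k+6\sum_i\Delta_i$. The $\Delta_i$ are independent. Lemma 5 and Markov's inequality therefore give
$$\sum_i\Delta_i\le\frac{32\,(n\log4+\log(1/\delta))}{\lambda m}\le45\lambda k$$
with probability at least $1-\delta$. ∎

Integrating this tail bound and applying Proposition 1 with $d=1$ shows that expected regret $\epsilon<k/128$ requires $\Theta(nk/\epsilon^2)$ samples per bidder in the worst case.

### 4.2 General case

For a general class, we use the first half of the data to construct the chains. We approximately maximize
$$G(\mathbf Q)=J_{\hat P}(\mathbf Q)-12\lambda\sum_i\hat P_ia_{Q_i}$$
by gradient descent on the weights, with the pricing oracle responding at each step. Bhalgat et al. (2013) use similar dual updates for explicitly listed types.

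Let $z_{i1},\dots,z_{im}$ be the first half of bidder $i$'s sample. Each observation carries a cost. The cost rises when the pricing rule sells to that observation but a simulated market does not serve it, and falls in the opposite case.

> **Algorithm 2: Learning an auction from a pricing oracle.**
> 1. Set $\lambda=\sqrt{dn\log(en/k)/(km)}$, $L=nm$, and $w^1_{ij}=0$ for all $i,j$.
> 2. For $t=1,\dots,L$:
>    - For each $i$, obtain $\pi_i^t$ from the pricing oracle on the types $z_{ij}$ with costs $w^t_{ij}+12\lambda$.
>    - Permute each bidder's sample uniformly and independently, forming $m$ markets of $n$ bidders. Run the winner oracle on each market with weights $w^t$. Let $e^t_{ij}$ indicate that $z_{ij}$ wins.
>    - Let $w^{t+1}_{ij}$ be the projection of $w^t_{ij}+L^{-1/2}\big(a_{\pi_i^t}(z_{ij})-e^t_{ij}\big)$ onto $[0,1]$.
> 3. For each $i$, sort $\pi_i^1,\dots,\pi_i^L$ as in Lemma 3 and append $\infty$.
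> 4. Run Algorithm 1 on these chains with the second half of the data.

**Lemma 6.** *Let $\hat Q_i$ be uniform on $\pi_i^1,\dots,\pi_i^L$. Conditionally on the data, $\mathbb E\,G(\hat{\mathbf Q})\ge G(\mathbf Q)-2\sqrt{n/m}$ for every tuple $\mathbf Q$ of lotteries on $\Pi$.*

We can now prove the main result.

**Theorem 2.** *Algorithm 2 makes $n^2m$ calls to the pricing oracle and $nm^2$ calls to the winner oracle, and otherwise runs in polynomial time. It outputs a deterministic truthful auction satisfying*
$$\mathrm{OPT}(\Pi)-\mathbb E\,\mathrm{Rev}\le C\sqrt{\frac{dnk\log(en/k)}{m}}.$$

*Proof.* The right side equals $C\lambda k$, so we may assume that $\lambda\le1/2$. Write $\Xi=\sum_i\Xi_i$ and $\Delta=\sum_i\Delta_i$. The definition of $\Xi_i$ gives $P_ia_Q\le2\hat P_ia_Q+2\Xi_i$ for every lottery on $\Pi$.

Sorting changes neither $a_{\hat Q_i}$ nor $r_{\hat Q_i}$, by Lemma 3. Lemma 4 and (3.2) therefore give
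$$\begin{aligned}
\mathrm{Rev}&\ge J_{\hat P}(\hat{\mathbf Q})-6\lambda\sum_iP_ia_{\hat Q_i}-3\Xi-3\lambda k-6\Delta\\
&\ge G(\hat{\mathbf Q})-9\Xi-3\lambda k-6\Delta.
\end{aligned}$$

Now fix a feasible tuple $\mathbf Q$ of lotteries on $\Pi$. By (3.1), (3.2) and the identity $\mathbb E\hat P_ia_{Q_i}=P_ia_{Q_i}$,
$$\mathbb E\,G(\mathbf Q)\ge\sum_iP_ir_{Q_i}-15\lambda k-3\,\mathbb E\,\Xi.$$
Since $\sqrt{n/m}\le\lambda k$, Lemma 6 combines these bounds into
$$\mathbb E\,\mathrm{Rev}\ge\sum_iP_ir_{Q_i}-20\lambda k-12\,\mathbb E\,\Xi-6\,\mathbb E\Delta.$$
Lemma 2 gives $\mathbb E\,\Xi\le C\lambda k$. The chains are independent of the second half of the data, so Lemma 5 gives $\mathbb E\Delta\le45n/(\lambda m)\le45\lambda k$. Taking the supremum over $\mathbf Q$ completes the proof. ∎

This proof only needs the second halves of the samples to be independent of the first halves. Identically distributed bidders can therefore share a single sample of size $2m$.

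## 5 Discussion

We have shown that fitting prices for one bidder is enough to learn auctions for many, with no model of how values depend on features. The gap of $\sqrt{\log(en/k)}$ between Proposition 1 and Theorem 2 remains open. It is constant when $k$ is proportional to $n$. Our arguments use bounded values, independent bidders and a downward-closed constraint. The running time is measured relative to the two oracles, which can be hard to implement for particular $\Pi$ and $\mathcal S$.

### 5.1 Extension to index policies

The Gittins index theorem is another reduction from many agents to one that assumes known distributions (Gittins, 1979). Learning guarantees are available for arms with finitely many states (Gast et al., 2022). Our method gives an agnostic version with arbitrary observations.

There are $n\ge2$ independent arms. Each has a random trajectory $x=(o_0,y_0,o_1,y_1,\dots)$ with rewards $y_t\in[0,1]$. After $t$ plays of an arm we have seen its history $h_t=(o_0,y_0,\dots,o_t)$, and its next play pays $y_t$. One arm is played in each round while the others stay frozen. No Markov property is assumed. The *value* of a policy is $1-\gamma$ times its expected $\gamma$-discounted reward.

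An *index policy* plays the arm whose current index $g_i(h_t)\in\mathbb R$ is largest, breaking ties toward the smaller label. Let $\mathcal T$ be a class of stopping times that contains $\tau\equiv0$ and has pseudo-dimension at most $d$. We compete with all index policies for which
$$\inf\{t:g_i(h_t)<c\}\in\mathcal T\quad\text{and}\quad\inf\{t:g_i(h_t)\le c\}\in\mathcal T\qquad\text{for all }i\text{ and }c.\tag{5.1}$$
For example, suppose that the level sets of the candidate indices have VC dimension $d_0$, and that each index stops changing after $H\ge2$ plays. Sauer's lemma then gives $d=O(d_0\log H)$.

A data point is a run of one arm for $N+1$ plays, where $N$ is independent of the trajectory and $\mathbb P(N\ge t)=\gamma^t$. The *stopping oracle* takes such runs and costs $c_j\ge0$. It maximizes $\sum_j(y_{j,N_j}-c_j)\mathbb 1\{N_j<\tau(x_j)\}$ over $\tau\in\mathcal T$.

**Theorem 3.** *From $2m$ runs of each arm and $n^2m$ calls to the stopping oracle, one can construct an index policy whose expected value is at least that of every policy satisfying (5.1), minus $C\sqrt{dn\log(en)/m}$.*

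## A Proofs for Section 2

*Proof of Proposition 1.* Put $q=k/(4n)$ and $\eta=\frac12\min\{1,\sqrt{dn/(km)}\}$. Draw independent uniform signs $\omega_{ix}$ for $i\in[n]$ and $x\in[d]$. Features are uniform on $[d]$. Given $x$, bidder $i$ has value $0$, $1/2$ or $1$ with respective probabilities
$$1-q,\qquad q(1-\omega_{ix}\eta)/2,\qquad q(1+\omega_{ix}\eta)/2.$$

Fix a truthful auction. Let $\alpha_{ix}$ and $\beta_{ix}$ be the probabilities that bidder $i$ wins with feature $x$ and value $1/2$ or $1$, respectively. Nonnegative utility bounds her expected payment by $0$ at value $0$ and by $\alpha_{ix}/2$ at value $1/2$. At value $1$ she can obtain utility at least $\alpha_{ix}/2$ by bidding $1/2$, so she pays at most $\beta_{ix}-\alpha_{ix}/2$.

Let $K$ be the number of bidders with value $1$. At most $\min\{k,K\}$ of them win, so summing the payments gives
$$\mathrm{Rev}\le\mathbb E\min\{k,K\}+\frac{q\eta}{2d}\sum_{i,x}(-\omega_{ix})\alpha_{ix}.\tag{A.1}$$

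Consider the auction that first serves bidders of value $1$ and then bidders of value $1/2$ with $\omega_{ix}=-1$, in order of label, until $k$ are served. It offers prices in $\{1/2,1,\infty\}$ and attains equality in (A.1). If $\omega_{ix}=1$, it has $\alpha_{ix}=0$. Otherwise $\alpha_{ix}\ge3/4$, because by Markov's inequality at least $k$ other bidders have positive values with probability at most $1/4$. Hence $\mathbb E[-\omega_{ix}\alpha_{ix}]\ge3/8$ for this auction.

For the learned auction, condition on all signs except $\omega_{ix}$. Then $\alpha_{ix}$ depends on $\omega_{ix}$ only through the data. The two laws of the data have Kullback–Leibler divergence
$$\frac{2mq}{d}\,\eta\log\frac{1+\eta}{1-\eta}\le\frac{8mq\eta^2}{d}\le\frac12.$$
By Pinsker's inequality their total variation distance is at most $1/2$, so $\mathbb E[-\omega_{ix}\alpha_{ix}]\le1/4$. The average regret is therefore at least $(qn\eta/2)(3/8-1/4)=k\eta/64$. ∎

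## B Proofs for Section 3

We drop the bidder subscript and write $z_1,\dots,z_m$ for the sample. Let $\xi_1,\dots,\xi_m$ be independent uniform signs. We begin with a version of offset symmetrization (Liang et al., 2015).

**Lemma 7.** *Let $\mathcal G$ be a set of pairs $(f,s)$ of $[0,1]$-valued functions. Suppose that it contains $(0,0)$, and contains $(s,s)$ whenever it contains $(f,s)$. For $0<\lambda\le1/2$, put*
$$Z=\sup_{\mathcal G}\{|Pf-\hat Pf|-\lambda Ps\},\qquad M=\sup_{\mathcal G}\sum_j\Big(\xi_jf(z_j)-\frac\lambda4s(z_j)\Big).$$
*Then $\mathbb E\Psi(mZ)\le\mathbb E\Psi(8M)$ for every convex nondecreasing $\Psi$.*

*Proof.* Let $T_\pm=\sup_{\mathcal G}\{\pm(P-\hat P)f-\frac\lambda4(P+\hat P)s\}$. Both are nonnegative. Put $T=T_++T_-$. The pair $(s,s)$ gives
$$(P+\hat P)s\le2Ps+\tfrac\lambda4(P+\hat P)s+T,$$
so $(P+\hat P)s\le4Ps+2T$. It follows that $|(P-\hat P)f|\le\lambda Ps+2T$, and hence $Z\le2T$. By convexity, it suffices to show that $\mathbb E\Psi(4mT_\pm)\le\mathbb E\Psi(8M)$.

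By Jensen's inequality, we may replace $P$ in $T_\pm$ with the empirical distribution of an independent sample $z'_1,\dots,z'_m$. Exchanging $z_j$ and $z_j'$ preserves $s(z_j)+s(z'_j)$ and negates $f(z_j')-f(z_j)$, so we may insert the signs $\xi_j$. Splitting the supremum then gives $\mathbb E\Psi(4mT_\pm)\le\mathbb E\Psi(4M'+4M'')$, where $M'$ and $M''$ are each distributed as $M$. One more use of convexity completes the proof. ∎

*Proof of Lemma 2.* Apply Lemma 7 to the pairs $((a_Q-c)_+,a_Q)$ and $(b_Q,a_Q)$. This gives $m\,\mathbb E\,\Xi_i\le8(\mathbb EM_1+\mathbb EM_2)$, where $M_1$ and $M_2$ are the nonnegative suprema over the two kinds of pairs. Since $D/(\lambda m)=\lambda k/n$, it suffices to bound each expectation by $CD/\lambda$.

Condition on the sample and identify functions with vectors in $\mathbb R^m$. Write $|s|=\sum_js_j$. Let $\zeta$ be a standard Gaussian vector and put $\kappa=1/\mathbb E|\zeta_1|$. By Jensen's inequality, replacing $\xi$ by $\kappa\zeta$ can only increase $\mathbb EM_1$ and $\mathbb EM_2$.

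*Step 1: peeling.* Put $y_0=D/\lambda^2=km/n$. Suppose that a process $X(y)\ge0$ is nondecreasing and satisfies $(\mathbb EX(y)^4)^{1/4}\le K\sqrt{Dy}$ for all $y\ge y_0$. Fix $\rho>0$. The inequality $(x-b)_+\le x^4/b^3$, valid for $b>0$, gives
$$\begin{aligned}
\mathbb E\sup_{y\ge0}\{X(y)-\rho\lambda y\}&\le\mathbb EX(y_0)+\sum_{j\ge0}\mathbb E\big(X(2^{j+1}y_0)-\rho\lambda2^jy_0\big)_+\\
&\le\Big(K+\frac{8K^4}{\rho^3}\Big)\frac D\lambda.
\end{aligned}\tag{B.1}$$

*Step 2: VC classes.* Let $\mathcal A\subseteq\{0,1\}^m$ contain zero and have VC dimension at most $d$. Take $X(y)=\max\{\langle\zeta,s\rangle:s\in\mathcal A,\ |s|\le y\}$. For $y_0\le y\le m$, Theorems 5 and 6 give
$$(\mathbb EX(y)^4)^{1/4}\le C\int_0^{\sqrt y}\sqrt{d\log(em/u^2)}\,du\le C\sqrt{dy\log(em/y)}\le C\sqrt{Dy}.$$
For $y>m$ we have $X(y)=X(m)$, so the last bound still holds. By (B.1),
$$\mathbb E\max_{s\in\mathcal A}\{\langle\zeta,s\rangle-\rho\lambda|s|\}\le C_\rho D/\lambda,\tag{B.2}$$
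where $C_\rho$ depends only on $\rho$. The expression in braces is linear in $s$, so (B.2) also holds over the convex hull of $\mathcal A$.

*Step 3: the bound on $M_2$.* By (M), each of the indicators $a_\pi(z_j)$ and $\mathbb 1\{b_\pi(z_j)>u\}$ compares $\pi(x_j)$ with a threshold that does not depend on $\pi$. So the class $\{a_\pi\}$, and the class $\{\mathbb 1\{b_\pi>u\}\}$ for each fixed $u\in[0,1]$, have VC dimension at most $d$.

Now use $a_Q\ge b_Q$ in the offset and write $b_\pi=\int_0^1\mathbb 1\{b_\pi>u\}\,du$. Moving the supremum inside the integral and applying (B.2) gives $\mathbb EM_2\le CD/\lambda$.

*Step 4: the bound on $M_1$.* Let $s,s'\in[0,1]^m$ and $c,c'\in[0,1]$. The $j$th coordinate of $(s-c)_+-(s-c')_+$ has absolute value at most $\min\{s_j,|c-c'|\}$. Applying this to whichever of $s,s'$ has the smaller sum gives
$$\|(s-c)_+-(s'-c')_+\|_2^2\le2\|s-s'\|_2^2+2|c-c'|\min\{|s|,|s'|\}.$$

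Let $B$ be an independent Brownian sheet on $[0,1]\times[0,\infty)$. The variance of $B(c,y)-B(c',y')$ is the area of the symmetric difference of $[0,c]\times[0,y]$ and $[0,c']\times[0,y']$. This is at least $|c-c'|\min\{y,y'\}$. Theorem 4 therefore gives
$$\mathbb EM_1\le\mathbb E\sup_{Q,c}\Big\{\sqrt2\kappa\langle\zeta,a_Q\rangle+\sqrt2\kappa B(c,|a_Q|)-\frac\lambda4|a_Q|\Big\}.$$

Divide the offset equally between the two random terms. The first part is at most $CD/\lambda$ by (B.2). For the second, take $X(y)=\sup_{c\le1,\,y'\le y}B(c,y')$. This has the law of $\sqrt y\,X(1)$. Moreover, $X(1)$ has a finite fourth moment, being the supremum of a continuous Gaussian process on a compact set. Since $D\ge1$, (B.1) bounds the second part by $CD/\lambda$ as well. ∎

## C Proofs for Section 4

*Proof of Lemma 4.* In the first three steps we fix a bidder and drop her subscript.

*Step 1: an empirical identity.* The index $l(\theta)$ is nondecreasing in $\theta$. Indeed, $\tilde Pa_l$ is nonincreasing in $l$, so an index that is at least as profitable as a smaller one remains so when the cost rises.

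Let $U(\theta)=\max_l\tilde P[r_l-\theta a_l]$. This function is continuous and piecewise linear, with slope $-\tilde Pa_{l(\theta)}$ outside a finite set. Also $U(1)=0$, since $r_l\le a_l$ and $a_{L+1}=0$. Thus
$$U(\theta)=\int_\theta^1\tilde Pa_{l(\theta')}\,d\theta'.$$

Given $l$, choose $\theta_0\in[0,1]$ such that $l(\theta)\le l$ for $\theta<\theta_0$ and $l(\theta)\ge l$ for $\theta>\theta_0$. Since $a_la_{l'}=a_{\max\{l,l'\}}$,
$$\tilde P[\phi a_l]=\theta_0\tilde Pa_l+U(\theta_0)\ge\tilde Pr_l.\tag{C.1}$$
Call $l$ *active* if $l=l(\theta)$ for some $\theta$. For an active index we can take $\theta_0=\theta$, and (C.1) holds with equality. The index $L+1=l(1)$ is active. Since the list represents the chain, (C.1) also gives $\tilde Pr_\pi\le\tilde P[\phi a_\pi]$ for every $\pi\in\mathcal C$.

*Step 2: passage to the population.* For $\pi\in\mathcal C$, put $\varepsilon(\pi)=\lambda Pa_\pi+\Delta$. Since $r_\pi=a_\pi-b_\pi$, we have $|(P-\tilde P)r_\pi|\le2\varepsilon(\pi)$.

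The function $\phi a_\pi$ is the average over $\theta$ of the sale indicators of the rules $\max\{\pi,\sigma_{l(\theta)}\}$. These rules lie in $\mathcal C$ and sell no more often than $\pi$. So $|(P-\tilde P)[\phi a_\pi]|\le\varepsilon(\pi)$. Combining these bounds with Step 1 gives
$$Pr_\pi\le P[\phi a_\pi]+3\varepsilon(\pi)\quad\text{for all }\pi\in\mathcal C,\tag{C.2}$$
$$Pr_l\ge P[\phi a_l]-3\varepsilon(\sigma_l)\quad\text{for all active }l.\tag{C.3}$$

*Step 3: the bidder faces an active price.* For $0\le j\le L$, let $u(j)$ be the length of $\{\theta:l(\theta)\le j\}$. Then $u$ is nondecreasing and $u(0)=0$. A type that accepts exactly the first $j$ prices has weight $\phi(z)=u(j)$.

Fix the other reports. Raising a winner's weight keeps her a winner. A bidder of weight zero never wins, because removing her gives a feasible set of equal weight that comes earlier in the order.

Let $l^*$ be the least $j$ for which the weight $u(j)$ wins, or $L+1$ if there is none. If $l^*\le L$, then $u(l^*)>u(l^*-1)$. So $l^*$ is active in either case. The bidder wins exactly when her bid is at least $\sigma_{l^*}(x)$, and she then pays that amount. Since $l^*$ depends only on the other bidders, the auction is truthful.

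*Step 4: revenue.* Apply (C.3) to each bidder conditionally on the other types, which are independent of her own. The auction serves a set $S$ of maximum weight, so summing over bidders gives
$$\mathrm{Rev}\ge\mathbb E\sum_{i\in S}\phi_i(z_i)-3\lambda\,\mathbb E|S|-3\sum_i\Delta_i\ge W_P(\phi)-3\lambda k-3\sum_i\Delta_i.$$
Each $\phi_i$ takes values in $[0,1]$. The definition of $V_P$, followed by (C.2) averaged over $Q_i$, gives
$$W_P(\phi)\ge\sum_iP_i[\phi_ia_{Q_i}]-V_P(\mathbf Q)\ge J_P(\mathbf Q)-3\lambda\sum_iP_ia_{Q_i}-3\sum_i\Delta_i.$$
These two displays prove the lemma. ∎

*Proof of Lemma 5.* Let $\mathcal F$ be either $\{a_\pi:\pi\in\mathcal C_i\}$ or $\{b_\pi:\pi\in\mathcal C_i\}$. By (M), it is totally ordered. Put $\eta=\lambda/4$ and apply Lemma 7, on the second half of the sample, to the pairs $(f,f)$ with $f\in\mathcal F$. Then
$$M\le\int_0^1M_u\,du,\qquad M_u=\sup_{f\in\mathcal F}\sum_j(\xi_j-\eta)\mathbb 1\{f(z_j)>u\}.$$

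For fixed $u$, the sets in this supremum are nested. After reordering the sample, $M_u$ is at most the largest partial sum of the variables $\xi_j-\eta$, including the empty sum. Since $\cosh(2\eta)\le e^{2\eta^2}$, the process $\exp\big(2\eta\sum_{j\le l}(\xi_j-\eta)\big)$ is a supermartingale. Ville's inequality gives $\mathbb P(M_u>y)\le e^{-2\eta y}$, and hence $\mathbb Ee^{\eta M_u}\le2$.

By Jensen's inequality, $\mathbb Ee^{\eta M}\le2$. Lemma 7 now gives $\mathbb Ee^{\lambda mZ/32}\le2$ for each of the two classes. Since $b_\pi\le a_\pi$, the variable $\Delta_i$ is at most the larger of the two values of $Z$. This proves the first claim, and the second follows from Jensen's inequality. ∎

*Proof of Lemma 6.* For an array $w\in[0,1]^{n\times m}$, let $\hat W(w)$ be the expected maximum weight when each bidder independently draws a uniform index $j$. Define
$$F(\mathbf Q,w)=\frac1m\sum_{i,j}\big(r_{Q_i}(z_{ij})-(w_{ij}+12\lambda)a_{Q_i}(z_{ij})\big)+\hat W(w).$$
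This is affine in $\mathbf Q$ and convex in $w$. Averaging $w$ over repeated observations does not increase it, by Jensen's inequality. Hence $G(\mathbf Q)=\min_wF(\mathbf Q,w)$.

Write $\pi^t=(\pi^t_1,\dots,\pi^t_n)$ and $a^t_{ij}=a_{\pi_i^t}(z_{ij})$. The pricing oracle guarantees that
$$F(\pi^t,w^t)\ge F(\mathbf Q,w^t)\ge G(\mathbf Q).$$

The average maximum weight over the $m$ markets of round $t$ is a convex function of $w$. Its expectation is $\hat W(w)$, and $e^t/m$ is a subgradient of it at $w^t$. Let $\bar e^t$ be the mean of $e^t$ given the past. Then $\bar e^t/m$ is a subgradient of $\hat W$ at $w^t$, so
$$F(\pi^t,w^t)-F(\pi^t,w)\le\frac1m\sum_{i,j}(\bar e^t_{ij}-a^t_{ij})(w^t_{ij}-w_{ij}).$$
Averaging over $t$ and maximizing over $w$ gives
$$G(\mathbf Q)-G(\hat{\mathbf Q})\le\frac1{mL}\sum_{i,j}\max_{u\in[0,1]}\sum_t(\bar e^t_{ij}-a^t_{ij})(w^t_{ij}-u).$$

Fix $i,j$ and drop these subscripts. As in Zinkevich (2003), the projected update satisfies
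$$(w^{t+1}-u)^2\le(w^t-u)^2-2L^{-1/2}(e^t-a^t)(w^t-u)+1/L.$$
Summing gives $\sum_t(e^t-a^t)(w^t-u)\le\sqrt L$ for every $u\in[0,1]$.

Replacing $e^t$ by $\bar e^t$ adds at most $\sum_t(\bar e^t-e^t)w^t+|\sum_t(\bar e^t-e^t)|$. The first sum has mean zero. The second term has mean at most $\sqrt L$, because its summands are martingale differences bounded by one. The expected gap is therefore at most $2n/\sqrt L=2\sqrt{n/m}$. ∎

## D Proofs for Section 5

*Proof of Theorem 3.* Mark each potential play of each arm independently with probability $1-\gamma$, and hide the marks from the policy. Let $N_i$ be the first marked play of arm $i$, counting from zero. Let $I$ be the arm on which the policy first makes a marked play. Given the trajectories, this happens in round $T\ge0$ with probability $(1-\gamma)\gamma^T$. So the value of the policy is $\mathbb E\,y_{I,N_I}$.

For an index policy, let $\mu_i$ be the minimum of $g_i(h_t)$ over $t\le N_i$. This is the running minimum used by Weber (1992). Let $i$ be the arm with the largest $\mu_i$, with ties broken toward the smaller label. We claim that $I=i$. Until arm $i$ makes its marked play, its index is at least $\mu_i$. To make its own marked play, any other arm $j$ must at some point be played while its index is $\mu_j$. Arm $i$ takes priority over such a play, which proves the claim.

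Now give arm $i$ the type $z_i=(x_i,N_i)$, and set
$$a_\tau(z)=\mathbb 1\{N<\tau(x)\},\qquad r_\tau(z)=y_N\,a_\tau(z).$$
Both can be evaluated from a run of $N+1$ plays. Property (M) holds with $\pi=-\tau$, and $\tau\equiv0$ plays the role of the infinite price. The pricing oracle becomes the stopping oracle. Take $\mathcal S=\{\emptyset,\{1\},\dots,\{n\}\}$, in this order, so that $k=1$.

Consider a policy satisfying (5.1). Given $z_{-i}$, the event $I=i$ has the form $\mu_i\ge c$ or $\mu_i>c$. It therefore equals $\{N_i<\tau(x_i)\}$ for some $\tau\in\mathcal T$ determined by $z_{-i}$. The laws $Q_i$ of these stopping times form a feasible tuple, and $\sum_iP_ir_{Q_i}$ is the value of the policy.

Run Algorithm 2, with the winner's reward $y_N$ in place of her payment. The proof of Theorem 2 applies unchanged. It gives functions $\phi_i$ for which the selected arm has expected reward at least $\sum_iP_ir_{Q_i}-C\sqrt{dn\log(en)/m}$, counting zero when no arm is selected.

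By Step 3 of the proof of Lemma 4, $\phi_i(x,t)$ is a nondecreasing function of the number of fitted stopping times that exceed $t$. It is thus determined by $h_t$ and is nonincreasing in $t$. Use it as the index of arm $i$, so that $\mu_i=\phi_i(z_i)$. By the claim, $I$ is the arm selected by the winner oracle whenever that oracle selects one. Rewards are nonnegative in the remaining case, so this index policy has the required value. ∎

## E Auxiliary results

**Theorem 4** (Sudakov–Fernique inequality; Adler and Taylor, 2007, Theorem 2.2.3). *Let $X$ and $Y$ be separable, almost surely bounded Gaussian processes with the same mean function. If $\mathbb E(X_s-X_t)^2\le\mathbb E(Y_s-Y_t)^2$ for all $s,t$, then $\mathbb E\sup_tX_t\le\mathbb E\sup_tY_t$.*

In the next two results, $\mathcal N(u)$ is the Euclidean covering number of $\mathcal A$ at radius $u$.

**Theorem 5** (Dudley's bound; van der Vaart and Wellner, 1996, Section 2.2). *Let $\mathcal A\subset\mathbb R^m$ be a finite set that contains zero and lies in the ball of radius $R$ about zero. For a standard Gaussian vector $\zeta$,*
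$$\Big(\mathbb E\max_{s\in\mathcal A}\langle\zeta,s\rangle^4\Big)^{1/4}\le C\int_0^R\sqrt{\log\mathcal N(u)}\,du.$$

**Theorem 6** (Haussler, 1995). *If $\mathcal A\subseteq\{0,1\}^m$ has VC dimension at most $d$, then $\mathcal N(u)\le e(d+1)(2em/u^2)^d$ for $0<u\le\sqrt m$.*
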